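\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Fundamental Limits of Adaptive Subspace Detection:\\ The Minimax ROC and a Detector That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a subspace signal can be detected in Gaussian noise of unknown covariance, given a primary channel and a signal-free secondary channel. Orlando, Ricci, and Scharf distinguished eight such problems: the signal is of first or second order, its subspace is known or unknown, and the scale between the channels is known or unknown. We let the data dimension, the dimension of the known subspace, and both sample sizes grow in proportion, for signals of bounded rank. One formula then gives the minimax receiver operating characteristic (ROC), over all detectors, for all eight problems. It is attained by a ratio of two determinants with exactly constant false alarm rate. The ROC has a sharp threshold in signal strength. A Gaussian prior on the signal leaves the ROC unchanged, and an unknown scale leaves the threshold unchanged. Knowledge of the subspace changes both, and allows reliable detection with fewer secondary samples than dimensions. The first-order generalized likelihood ratio tests for a known subspace and scale are strictly suboptimal, and their loss is unbounded as the number of secondary samples decreases to the dimension.
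\end{abstract}

\section{Introduction}

Adaptive detection in Gaussian noise of unknown covariance goes back to Kelly's generalized likelihood ratio test (GLRT) \cite{Kelly} and its multidimensional extension \cite{KF}. The adaptive matched filter \cite{AMF} followed, as did the adaptive coherence estimator, which is the GLRT when the noise power differs between the two channels \cite{KS}. Range-spread targets were treated in \cite{CDMR,BDMGR}, targets whose signature is an unknown vector of a known subspace in \cite{BBORS}, and Gaussian target amplitudes in \cite{BCCRV}. Orlando, Ricci, and Scharf \cite{ORS} arranged this work into a scheme of eight problems and supplied the missing GLRTs, two of them in iterative form. These detectors were compared by simulation in \cite{PartII}, and the program continues in \cite{AOR}.

This literature leaves open how well the eight problems can be solved. The GLRT has no guarantee of optimality when the dimension is comparable to the sample size, and invariance does not in general select a best test \cite{BS}. One would like to know what each piece of prior knowledge is worth and how far the GLRTs are from the best possible. One would also like to know whether the usual requirement of at least as many secondary samples as dimensions is needed. Methods that relax it, such as \cite{RMH,Liu}, use additional structure in the noise or in the signal.

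Sharp answers are available when the subspace is unknown and the scale is known. Nadakuditi and Silverstein \cite{NS} found the signal strength at which the largest generalized eigenvalue reveals a signal. Johnstone and Onatski \cite{JO} found the power envelope of eigenvalue-based tests below that strength, for real data, a rank-one signal, and sample sizes no smaller than the dimension. Onatski, Moreira, and Hallin \cite{OMH} had earlier treated white noise of known or unknown level. These are the closest results to ours. We borrow from them the strategy of a Laplace approximation to a spherical integral, followed by Le Cam's lemmas.

A known subspace is not merely a reduction of dimension. The signal-free coordinates must be used to cancel the noise inside the subspace. This cancellation attenuates the signal by random and unequal loss factors, and the best detector weights the data accordingly, much as in heteroscedastic principal component analysis \cite{Hong}. The aim of this paper is to find that detector and to prove that no other, invariant or not, can guarantee more.

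\subsection{A preview of the paper}
Let $N$ be the data dimension and $r$ the dimension of the known subspace. Let $K_P$ and $K_S$ be the primary and secondary sample sizes, and $K=K_P+K_S$. The results are governed by
\begin{equation}\label{eq:kinf}
\kappa_\infty=\frac{K_S\,(K-N)\,(K-N+r)}{K_P\,K\,r}.
\end{equation}
\begin{itemize}
\item \emph{The minimax ROC} is given in Theorem~\ref{th:main}. Reliable detection is possible exactly when $\kappa_\infty>1$ and the signal-to-interference-plus-noise ratio (SINR) per range cell is at least $K/[K_P(\sqrt{\kappa_\infty}-1)]$. This does not require $K_S\ge N$.
\item \emph{An optimal detector} is given in Theorem~\ref{th:det}. It has closed form when the scale is known. Otherwise it also requires the root of one monotone scalar equation.
\item \emph{The converse} in Section~\ref{sec:conv} covers all detectors. The natural invariance group is not amenable, so the bound does not follow from the bound for invariant tests. We use the triangular subgroup, as Giri and Kiefer did for Hotelling's test \cite{GK}, and construct a prior under which the extra information it leaves is negligible.
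\item \emph{The first-order GLRTs} are compared with the limit in Theorem~\ref{th:glrt}.
\end{itemize}

\subsection{Notation}
The conjugate transpose is $(\cdot)^\dag$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the semidefinite order. A standard Gaussian matrix has independent $\CN(0,1)$ entries. $Q$ is the real standard normal tail function. $P_{fa}$ and $P_d$ are the probabilities of false alarm and detection. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. The letter $c$ denotes positive constants that do not depend on $K$.

\section{Eight Problems and Their Minimax ROC}

\subsection{First-order and second-order models}
The primary data are $Z_P=HX+N_P\in\C^{N\times K_P}$ and the secondary data are $Z_S\in\C^{N\times K_S}$. The columns of $N_P$ and $Z_S$ are independent, with laws $\CN(0,R)$ and $\CN(0,\gamma R)$, respectively. The matrix $R\succ0$ is unknown, and $H\in\C^{N\times r}$ is known and has rank $r$. In the \emph{homogeneous environment} (HE), $\gamma=1$. In the \emph{partially homogeneous environment} (PHE), $\gamma>0$ is unknown.

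Under $\cH_0$, $X=0$. Under $\cH_1$ there are two models.
\begin{itemize}
\item In the \emph{first-order} model $X$ is an unknown deterministic matrix, and we put $R_x=XX^\dag/K_P$.
\item In the \emph{second-order} model the columns of $X$ are independent $\CN(0,R_x)$ vectors, independent of the noise, and $R_x$ is unknown.
\end{itemize}
The SINRs per range cell are the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $R_xH^\dag R^{-1}H$. Let $\mathcal A_k(\lambda)$ be the set of alternatives with $\operatorname{rank}R_x\le k$ and $\lambda_1\ge\lambda$. For $r=N$ this is the model of \cite{ORS} with an unknown subspace of dimension $k$. For $r<N$ it is the model with a known subspace, restricted to at most $k$ independent signal components.

\subsection{The minimax ROC}
Fix $\alpha\in(0,1)$ and $k\ge1$, and define
\[
P_d^*(\lambda)=\sup\ \inf_{\mathcal A_k(\lambda)}P_d .
\]
The supremum runs over all detectors, possibly randomized, with $P_{fa}\le\alpha$ for every $R$, and in the PHE for every $\gamma$.

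Throughout, $K\to\infty$ while $K_P/K$, $N/K$, and $r/K$ converge to limits in $(0,1)$. In limit statements, a ratio of dimensions stands for its limit. Put
\[
n=N-r,\quad m=K-n,\quad a=\frac{K_P}{K},\quad \rho=\frac rm,\quad
v=a(1-a)\frac mK,\quad \chi=\frac{rK}{Nm}\le1,
\]
and
\begin{equation}\label{eq:kappa}
h(\lambda)=\frac{\lambda}{1+a\lambda},\qquad
\kappa(\lambda)=\frac{1-\rho}{\rho}\,v\,h(\lambda)^2
=\kappa_\infty\Big(\frac{a\lambda}{1+a\lambda}\Big)^2 .
\end{equation}
For $0\le x<1$ let
\[
J(x)=\begin{cases}-\log(1-x)&\text{in the HE},\\ -\log(1-x)-\chi x&\text{in the PHE},\end{cases}
\]
and let $J(x)=\infty$ for $x\ge1$. On $[0,1)$, $J$ increases from $0$ to $\infty$.

\begin{theorem}\label{th:main}
For every $\lambda>0$, in both signal models and both environments,
\begin{equation}\label{eq:main}
\lim_{K\to\infty}P_d^*(\lambda)=Q\Big(Q^{-1}(\alpha)-\sqrt{J(\kappa(\lambda))}\Big).
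\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:det} and~\ref{sec:conv}.
\end{proof}

The right-hand side equals one exactly when $\kappa(\lambda)\ge1$. This gives the following result.

\begin{corollary}\label{cor}
$P_d^*(\lambda)\to1$ if and only if $\kappa_\infty>1$ and
\[
\lambda\ge\lambda^*=\frac{K}{K_P(\sqrt{\kappa_\infty}-1)}.
\]
\end{corollary}

For $r=N$, the condition $\kappa_\infty>1$ reduces to $K_S>N$, and $\lambda^*$ is the threshold of \cite{NS}. In the HE, \eqref{eq:main} is then the complex counterpart of the envelope in \cite{JO}. For $r<N$ the condition is weaker. Indeed $\kappa_\infty\to K_S/r$ as $K_P/N\to\infty$. With enough range cells, the number of secondary samples therefore needs to exceed only $r$, even though $R$ is completely unstructured.

\subsection{Interpretations and important statistics}\label{sec:stat}
Choose coordinates in which $H=[0\ \ I_r]^T$, and let $Z=[Z_P\ Z_S]$. The maps $Z\mapsto GZ$, with $G$ nonsingular and block lower triangular, preserve the span of $H$, the scale $\gamma$, and the $\lambda_i$. They bring any parameter value to the \emph{canonical form}
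\[
R=I,\qquad R_x=\diag(0,\dots,0,\lambda_k,\dots,\lambda_1).
\]
Let $Z_1$ consist of the first $n$ rows of $Z$, which carry no signal, and $Z_2$ of the last $r$ rows. Let $\Pi=\diag(I_{K_P},0)\in\C^{K\times K}$, $S_P=Z_PZ_P^\dag$, $S_S=Z_SZ_S^\dag$, and $S=S_P+S_S$. The following quantities refine the classical reduction in \cite{KF}.
\begin{itemize}
\item $V\in\C^{K\times m}$ is an orthonormal basis of the null space of $Z_1$, chosen so that $B=V^\dag\Pi V=\diag(\beta_1,\dots,\beta_m)$. The $\beta_j\in[0,1]$ are the loss factors.
\item $Y=Z_2V\in\C^{r\times m}$ is what remains after noise cancellation. In canonical form with $\gamma=1$, and given $Z_1$, we have $Y=Y_0+[X\ 0]V$ with $Y_0$ standard Gaussian. In the second-order model the rows of $Y$ are independent, and a row with SINR $\lambda_i$ has covariance $I+\lambda_iB$.
\item $\Omega$ is the Gram--Schmidt orthonormalization of the rows of $Y$, and $P=\Omega^\dag\Omega$ projects onto their span. Similarly, $\Omega_Z$ is the orthonormalization of the rows of $Z$. Its last $r$ rows are $\Omega V^\dag$.
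\item $U=\Tr(S^{-1}S_P)-Na$ measures the power imbalance between the channels. Since $\Tr(S^{-1}S_P)=K_P-\Tr B+\Tr(BP)$,
\begin{equation}\label{eq:U}
U=U_Y-(1-\rho)(\Tr B-am),\qquad U_Y=\Tr(BP)-\rho\Tr B .
\end{equation}
Under $\cH_0$ with $\gamma=1$, the limiting variances of $U$ and $U_Y$ are $v_0=a(1-a)N(K-N)/K^2$ and $v_1=\rho(1-\rho)v=\chi v_0$. This follows from \eqref{eq:var} below.
\end{itemize}

\section{Optimal Detectors: Derivations}\label{sec:det}

Choose a design SINR $\lambda_0>0$ with $\kappa_0=\kappa(\lambda_0)<1$. All results below remain valid if $\lambda_0$ depends on $K$ and converges to such a value. Put $z=(1-\rho)/(1+a\lambda_0)$ and
\begin{equation}\label{eq:C}
S(\gamma)=S_S+\gamma S_P,\qquad
C(\gamma)=S_S+\frac{\gamma}{1+\lambda_0}S_P-z\,H\big(H^\dag S(\gamma)^{-1}H\big)^{-1}H^\dag .
\end{equation}
Define
\begin{equation}\label{eq:T}
T(\gamma)=\log\frac{\det S(\gamma)}{\det C(\gamma)}\quad\text{if }C(\gamma)\succ0,
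\qquad T(\gamma)=+\infty\quad\text{otherwise}.
\end{equation}
The \emph{weighted-determinant} detector for the homogeneous environment (WD-HE) declares $\cH_1$ when $T(1)>\eta$. The WD-PHE detector does so when $T(\hat\gamma)>\eta$, where $\hat\gamma$ solves
\begin{equation}\label{eq:ghat}
\Tr\big[S(\gamma)^{-1}\gamma S_P\big]=Na .
\end{equation}
This is the maximum likelihood estimate of $\gamma$ under $\cH_0$ used in \cite{CDMR,ORS}. It exists and is unique, because the left-hand side increases from $\max(N-K_S,0)$ to $\min(N,K_P)$ and $N<K$. In both detectors, $\eta$ is the smallest threshold with $P_{fa}\le\alpha$.

Both statistics are invariant under the maps of Section~\ref{sec:stat}, and $T(\hat\gamma)$ is also invariant to scaling of $Z_P$. Hence both have exactly constant false alarm rate. For the analysis we may assume canonical form and true scale one.

\begin{theorem}\label{th:det}
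Consider first- or second-order signals of rank at most $k$ with $\kappa(\lambda_i)\to\kappa_i$, $i=1,\dots,k$. Each WD detector satisfies, in its own environment,
\begin{equation}\label{eq:pd}
P_d\to Q\Big(Q^{-1}(\alpha)-\frac{\sum_{i=1}^kJ(\sqrt{\kappa_0\kappa_i})}{\sqrt{J(\kappa_0)}}\Big).
\end{equation}
If $\kappa_0\kappa_1>1$, the rule that declares $\cH_1$ only when the statistic is infinite has $P_{fa}\to0$ and $P_d\to1$.
\end{theorem}

Theorem~\ref{th:det} gives the achievability half of Theorem~\ref{th:main}. Any sequence in $\mathcal A_k(\lambda)$ has a subsequence along which the $\kappa(\lambda_i)$ converge, with $\kappa_1\ge\kappa(\lambda)$. If $\kappa(\lambda)<1$, take $\lambda_0=\lambda$; then \eqref{eq:pd} is at least \eqref{eq:main}. If $\kappa(\lambda)\ge1$, let $\kappa_0\uparrow1$. The rest of this section proves Theorem~\ref{th:det}.

\subsection{Known $\gamma$}
Put
\[
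D=I+\lambda_0B=\diag(d_j),\qquad A=D^{-1}-zI=\diag(A_j),\qquad M=\Omega D^{-1}\Omega^\dag .
\]
For any $\Delta\succ0$, the Schur complement of the leading $n\times n$ block of $Z\Delta^{-1}Z^\dag$ is $Y(V^\dag\Delta V)^{-1}Y^\dag$. The determinant of that block is $\det(Z_1Z_1^\dag)\det(V^\dag\Delta V)/\det\Delta$. Take $\Delta=I$ and $\Delta=I+\lambda_0\Pi$. The Schur complements in $S$ and $C(1)$ are then $YY^\dag$ and $YAY^\dag$, and
\begin{equation}\label{eq:Tcan}
T(1)=K_P\log(1+\lambda_0)-\log\det D-\log\det(M-zI).
\end{equation}

The first lemma says that a signal shifts the statistics by constants. In the first-order model we may multiply $X$ on the right by an independent Haar unitary matrix, since this does not change the law of $(S_P,S_S)$. We do so. A superscript $0$ marks a statistic computed from the noise alone.

\begin{lemma}\label{le:shift}
Let $\gamma_K$ be any random sequence with $K\log\gamma_K=O_P(1)$. Then $T^0(\gamma_K)$ is finite with probability tending to one, and
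\begin{equation}\label{eq:taylor}
T^0(\gamma_K)=T^0(1)+\dot T\log\gamma_K+o_P(1),
\end{equation}
where $\dot T$ is the derivative of $T^0$ with respect to $\log\gamma$ at $\gamma=1$. For the signals of Theorem~\ref{th:det},
\begin{align}
T(\gamma_K)&=T^0(\gamma_K)-\sum_i\log(1-\sqrt{\kappa_0\kappa_i})+o_P(1),\label{eq:shiftT}\\
U&=U^0+\sum_i\sqrt{\kappa_iv_1}+o_P(1).\label{eq:shiftU}
\end{align}
If $\kappa_0\kappa_1\ge1$, \eqref{eq:shiftT} means that $T(\gamma_K)-T^0(\gamma_K)\to\infty$ in probability. If $\kappa_0\kappa_1>1$, then $T(\gamma_K)=\infty$ with probability tending to one.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

The second lemma identifies $T(1)$ as a log-likelihood ratio. Given $Z_1$, let $L$ be the density of $P$ under a second-order rank-one signal of SINR $\lambda_0$, relative to its law under $\cH_0$. Put $s=-\log(1-\kappa_0)$ and $c_0=\sqrt{\kappa_0v_1}$.

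\begin{lemma}\label{le:lr}
There are constants $b_K$ such that, under $\cH_0$, $\log L=T(1)-b_K+o_P(1)$, and $(\log L,U)$ converges in law to a real Gaussian vector with
\[
\text{mean}\ \begin{bmatrix}-s/2\\0\end{bmatrix}\qquad\text{and covariance}\ \begin{bmatrix}s&c_0\\c_0&v_0\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lr}.
\end{proof}

Thus $T^0(1)-b_K$ is asymptotically normal with variance $s=J(\kappa_0)$, and a signal shifts it by $\sum_iJ(\sqrt{\kappa_0\kappa_i})$. This proves Theorem~\ref{th:det} in the HE.

\subsection{Unknown $\gamma$}
Let $x_1,\dots,x_N$ be the eigenvalues of $S^{-1}S_P$, or equivalently of $\Omega_Z\Pi\Omega_Z^\dag$. By \eqref{eq:free} below, $K^{-1}\sum x_i(1-x_i)\to v_0$ in probability under $\cH_0$. Changing $k$ rows of $Z$ changes the sum by $O(1)$, so the same holds under $\cH_1$. The left-hand side of \eqref{eq:ghat} is $\sum\gamma x_i/(1-x_i+\gamma x_i)$. Expanding it in $\log\gamma$ gives, under both hypotheses,
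\begin{equation}\label{eq:gexp}
K\log\hat\gamma=-U/v_0+o_P(1).
\end{equation}

Under $\cH_0$ with true scale $\gamma$, the frame $\Omega_Z$ has the matrix angular Gaussian density \cite{Chikuse}
\[
\gamma^{NK_P}\prod_i\big(1+(\gamma-1)x_i\big)^{-K}
\]
relative to its law at $\gamma=1$. For $\gamma=e^{\theta/K}$, the logarithm of this density is
\begin{equation}\label{eq:lan}
-\theta U-\theta^2v_0/2+o_P(1).
\end{equation}
The law of $T^0(e^{\theta/K})$ is the law of $T^0(1)$ at true scale $e^{-\theta/K}$. By Lemma~\ref{le:lr} and Le Cam's third lemma \cite[Ch.~6]{vdV}, $T^0(e^{\theta/K})-b_K-\theta c_0$ therefore has a limit law that does not depend on $\theta$. By \eqref{eq:taylor},
\[
\frac{\dot T}{K}-c_0=\frac{[T^0(e^{\theta/K})-b_K-\theta c_0]-[T^0(1)-b_K]}{\theta}+o_P(1).
\]
Since $\theta$ can be arbitrarily large, $\dot T/K\to c_0$ in probability.

Now combine \eqref{eq:taylor}--\eqref{eq:shiftU} with \eqref{eq:gexp}, and use $v_1=\chi v_0$:
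\[
T(\hat\gamma)=T^0(1)-\frac{c_0}{v_0}U^0+\sum_iJ(\sqrt{\kappa_0\kappa_i})+o_P(1).
\]
The noise term, centered by $b_K$, is asymptotically normal with variance $s-c_0^2/v_0=s-\chi\kappa_0=J(\kappa_0)$. This proves Theorem~\ref{th:det} in the PHE.

\section{The Converse: Derivation}\label{sec:conv}

Let $\kappa(\lambda)<1$ and choose $\lambda_0>\lambda$ with $\kappa_0<1$.

We use the Hunt--Stein theorem \cite[Sec.~8.5]{LR}, \cite{BM}. It states that if an amenable group leaves a dominated testing problem invariant, then any test can be replaced by an invariant one without increasing its largest $P_{fa}$ or decreasing its smallest $P_d$. The lower triangular matrices with positive diagonal form a solvable, hence amenable, group that preserves $\cH_0$ and $\mathcal A_k(\lambda)$. The tests invariant under this group are the functions of $\Omega_Z$. So it suffices to bound the power of a test $\psi(\Omega_Z)$.

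Such a test sees the frame $\Omega$, and not only the projector $P$. The next lemma gives a prior under which the frame reveals asymptotically nothing more.

\begin{lemma}\label{le:sym}
There are variances $\sigma_1^2,\dots,\sigma_r^2=O(1/K)$ with $\sum\sigma_i^2\to\lambda_0$ and the following property. Let $R=I$, $\gamma=1$, and $X=ux^\dag$, where $u\sim\CN(0,\diag(\sigma_i^2))$ and $x\sim\CN(0,I_{K_P})$ are independent. Let $\Theta$ be an independent Haar unitary matrix of size $r$. Then the total variation distance between the laws of $(Z_1,\Omega)$ and $(Z_1,\Theta\Omega)$ tends to zero.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

Given $u$, this signal is a second-order rank-one signal with SINR $\|u\|^2$. Given $(u,x)$, it is a first-order rank-one signal with SINR $\|u\|^2\|x\|^2/K_P$. Both SINRs tend to $\lambda_0>\lambda$ in probability. In either model, the smallest $P_d$ of $\psi$ over $\mathcal A_k(\lambda)$ is thus at most its average power under the prior, plus $o(1)$.

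By Lemma~\ref{le:sym} we may compute that average after replacing $\Omega$ by $\Theta\Omega$. Given $u$, the resulting frame has density $L$, with design SINR $\|u\|^2$, relative to the null law at $\gamma=1$. Lemma~\ref{le:lr} applies to every sequence of design SINRs tending to $\lambda_0$.

The test $\psi$ has level $\alpha$ at $\gamma=e^{\theta/K}$. Here $\theta=0$ in the HE, and $\theta$ is arbitrary in the PHE. By Lemma~\ref{le:lr} and \eqref{eq:lan}, this null law and the alternative are mutually contiguous. Their log-likelihood ratio is $\log L+\theta U+\theta^2v_0/2+o_P(1)$, which is asymptotically normal with variance $s+2\theta c_0+\theta^2v_0$. Taking $\theta=0$ in the HE and $\theta=-c_0/v_0$ in the PHE makes this variance equal to $J(\kappa_0)$. The Neyman--Pearson lemma gives
\[
\limsup_{K\to\infty} P_d^*(\lambda)\le Q\big(Q^{-1}(\alpha)-\sqrt{J(\kappa_0)}\big).
\]
Letting $\lambda_0\downarrow\lambda$ completes the proof of Theorem~\ref{th:main}. The bound uses only rank-one signals, so it also holds when the rank is unconstrained.

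\section{Comparison with the First-Order GLRTs}

Consider the HE, with $K_S/N$ tending to a limit greater than one. The first-order known-subspace GLRT, called FO-KS-HE in \cite{ORS}, is the determinant of
\[
\Xi=(H^\dag S_S^{-1}H)\,(H^\dag S^{-1}H)^{-1}.
\]
The GLRT that knows the signal has rank one \cite{BBORS} is equivalent to the largest eigenvalue of $\Xi$. Neither uses the values of the nonzero loss factors.

\begin{theorem}\label{th:glrt}
In either signal model the following hold.
\begin{enumerate}
\item For a rank-one signal of SINR $\lambda$, the FO-KS-HE detector has
\[
P_d\to Q\Big(Q^{-1}(\alpha)-\frac{\log(1+a\lambda)}{\varsigma}\Big)<1,\qquad
\varsigma^2=\log\frac{(K_S-n)(K-N)}{(K_S-N)(K-n)} .
\]
\item For any level-$\alpha$ detector that depends only on the eigenvalues of $\Xi$, the limit superior of the smallest $P_d$ over $\mathcal A_k(\lambda)$ is at most \eqref{eq:main} with $\kappa(\lambda)$ replaced by
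\[
\kappa_{\rm FO}(\lambda)=\Big(1-\frac{(N-r)K_P}{(K-N+r)K_S}\Big)\kappa(\lambda).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:glrt}.
\end{proof}

Part 1 parallels the analysis of Wilks' test in \cite{He}. Now let $r/N$ have a limit less than one. Then FO-KS-HE is strictly suboptimal at every SINR. By part 2, no function of the eigenvalues of $\Xi$ detects reliably below
\[
\lambda_{\rm FO}=\frac{K}{K_P}\Bigg(\sqrt{\frac{(K_S-N+r)(K-N)}{K_Pr}}-1\Bigg)^{-1}.
\]
As $K_S/N\downarrow1$, $\lambda_{\rm FO}$ diverges while $\lambda^*$ stays finite. The table evaluates the formulas, in dB, for $K_P=N$.
\begin{center}
\begin{tabular}{lcccc}
\hline
$K_S/N$ & $2$ & $1.2$ & $1$ & $0.75$\\ \hline
$\lambda^*$, known subspace, $r=N/8$ & $-1.0$ & $1.3$ & $2.5$ & $5.4$\\
$\lambda_{\rm FO}$, known subspace, $r=N/8$ & $-0.3$ & $4.6$ & $\infty$ & undefined\\
$\lambda^*$, unknown subspace & $4.8$ & $10.4$ & $\infty$ & $\infty$\\ \hline
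\end{tabular}
\end{center}

\section{Conclusions}

One formula gives the asymptotic minimax ROC of the eight problems of \cite{ORS} for signals of bounded rank, and the detector \eqref{eq:T} attains it. The Gaussian prior has no minimax value in this regime. An unknown scale reduces the squared deflection by $\chi\kappa(\lambda)$ but does not move the threshold. A known subspace lowers the threshold and replaces the condition $K_S>N$ by $\kappa_\infty>1$.

The results are asymptotic, at fixed $P_{fa}$ and with $r$ proportional to $N$. For signals whose rank grows with $N$ we have proved only the converse. The iterative second-order detectors of \cite{ORS} obey that converse, but we have not determined their ROCs.

\appendices

\section{Auxiliary Results}\label{app:aux}

\subsection{Random projectors}
Let $P$ be a uniformly distributed projector of rank $p$ in $\C^q$. Let $F$ be Hermitian, with eigenvalues of mean $\bar f$ and variance $v_f$. Then
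\begin{equation}\label{eq:var}
\E\Tr(FP)=p\bar f,\qquad \Var\Tr(FP)=\frac{p(q-p)}{q^2-1}v_f .
\end{equation}
Suppose that $\|F\|$ is bounded, the spectral distribution of $F$ converges, and $p/q$ has a positive limit. Then $P$ and $F$ are asymptotically free \cite[Sec.~5.4]{AGZ}. Hence the spectral distribution of the compression of $F$ to the range of $P$ converges in probability, and
\begin{equation}\label{eq:free}
q^{-1}\Tr\big[(P(F-\bar fI))^2\big]=(p/q)^2v_f+o_P(1).
\end{equation}

Apply this to $VV^\dag$ and $\Pi$. We find that $\Tr B=am+O_P(1)$, and that the empirical law of the $\beta_j$ converges to a law $\mu$ with mean $a$ and variance $v$. Call a deterministic sequence $B$ \emph{regular} if its entries lie in $[0,1]$, their empirical law tends to $\mu$, and $\Tr B=am+o(\sqrt m)$. By the subsequence criterion for convergence in probability, it suffices to prove conditional statements for regular sequences. From now on we condition on $Z_1$ and take $B$ regular.

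\subsection{Smooth traces}
Let $Y$ be standard Gaussian, let $F_1,F_2$ be Hermitian with bounded norms, and put $W_i=YF_iY^\dag/m$. For a smooth compactly supported $\phi$, let $\Phi$ be $\Tr\phi(W_1)$, or $\Tr[\phi(W_1)W_2]$, or a linear combination of such terms.

Move $Y$ in a direction of unit Frobenius norm. Up to polynomial factors in $\|Y\|/\sqrt m$, the first derivative of $W_i$ has Frobenius norm $O(m^{-1/2})$ and trace norm $O(1)$, and the second derivative has trace norm $O(1/m)$. Writing $\phi$ as a Fourier integral and differentiating gives
\[
\E\|\nabla\Phi\|^4=O(1),\qquad \E\|\nabla^2\Phi\|^4=O(m^{-4}).
\]
The Poincar\'e inequality gives $\Var\Phi=O(1)$. By Chatterjee's inequality \cite[Thm.~2.2]{Ch}, the total variation distance from $\Phi$ to the normal law with the same mean and variance is at most a constant times
\[
(\E\|\nabla\Phi\|^4)^{1/4}(\E\|\nabla^2\Phi\|^4)^{1/4}/\Var\Phi .
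\]
Thus any fixed number of such traces, once centered, are tight, and all their joint limit laws are Gaussian.

\subsection{The spectral edge}
For $\omega<\min_jd_j^{-1}$ define
\[
g(\omega)=\frac1m\sum_j\frac1{d_j^{-1}-\omega},\qquad \zeta(\omega)=\omega+\frac{1-\rho}{g(\omega)} .
\]
The function $\zeta$ is concave, because $1/g$ is a harmonic mean of positive affine functions. Regularity gives
\begin{equation}\label{eq:zeta}
\zeta(0)=z+o(m^{-1/2}),\qquad \zeta'(0)\to1-(1-\rho)\big(1+vh(\lambda_0)^2\big)=\rho(1-\kappa_0)>0 .
\end{equation}

\begin{lemma}\label{le:edge}
Under $\cH_0$ there is $\epsilon>0$ such that, with probability $1-O(e^{-cK})$,
\[
M\succeq(z+2\epsilon)I,\qquad \epsilon I\preceq YY^\dag/m\preceq\epsilon^{-1}I,
\]
and the same bounds hold after any one column of $Y$ and the corresponding $d_j$ are deleted.
\end{lemma}
\begin{proof}
The bounds on $YY^\dag$ are standard, since $\rho<1$. By \eqref{eq:zeta}, fix a small $\omega>0$ with $\lim\zeta(\omega)>z$.

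Decreasing the entries of $D^{-1}$ can only decrease $M$. Decrease them so that they take finitely many values, each with positive limiting frequency, while $\lim g(\omega)$ changes so little that still $\lim\zeta(\omega)>z$. Collins and Male \cite[Cor.~2.2]{CM} show that if a Haar-rotated Hermitian matrix and a nonnegative matrix have convergent spectral distributions and no outliers, then their symmetrized product has no outliers relative to the free product. Apply this to $I-D^{-1}$ and a projector. It follows that $\lambda_{\min}(M)$ is asymptotically at least the bottom of the spectrum of $pyp$ on the range of $p$. Here $y$ has the limit law of $D^{-1}$, and $p$ is a free projection of trace $\rho$.

We bound this operator in the style of \cite{Lehner}. In the free product Hilbert space, let $E_y$ project onto the span of the vacuum and the words that do not begin in the algebra of $y$. Define $E_p$ likewise. Then $E_y+E_p\succeq I$. The space factors as $L^2(y)\otimes\operatorname{ran}E_y$, with $y$ acting on the first factor and $E_y$ projecting that factor onto the constants. The Cauchy--Schwarz inequality therefore gives $y-\omega\succeq E_y/g(\omega)$. The analogous factorization for $p$ gives $pE_pp=\rho p$. Hence
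\[
p(y-\omega)p\succeq p(I-E_p)p/g(\omega)=(1-\rho)p/g(\omega),
\]
that is, $pyp\succeq\zeta(\omega)p$.

Finally, $\lambda_{\min}(M)$ is a Lipschitz function of a Haar unitary matrix, so the failure probability is exponentially small \cite[Sec.~4.4]{AGZ}. Deleting a column changes neither limit law. A union bound over the columns finishes the proof.
\end{proof}

\subsection{The resolvent}
\begin{lemma}\label{le:res}
Let $G=Y^\dag(YAY^\dag)^{-1}Y$. Under $\cH_0$, for uniformly bounded real $f_j$,
\[
\sum_jf_jG_{jj}=\sum_jf_jd_j+o_P(\sqrt m).
\]
In particular, $z\Tr(M-zI)^{-1}=z\Tr G=m-r+o_P(\sqrt m)$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the event of Lemma~\ref{le:edge}. Let $W=YAY^\dag/m$, and let $W_{(j)}$ be the same matrix without the $j$th column $y_j$ of $Y$. Choose a smooth compactly supported $\phi$ that equals $1/x$ on $[\epsilon^2,\epsilon^{-1}]$. On $\mathcal G$ this interval contains the spectra of these matrices. Put
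\[
\bar q=\E\Tr\phi(W)/m,\qquad q_j=y_j^\dag\phi(W_{(j)})y_j/m .
\]
The difference $W-W_{(j)}$ has trace norm at most $\|y_j\|^2/m$, and $y_j$ is independent of $W_{(j)}$. With the variance bound for smooth traces, this gives $\E q_j=\bar q+O(1/m)$ and $\E(q_j-\bar q)^2=O(1/m)$, uniformly in $j$.

On $\mathcal G$ we have $G_{jj}=q_j/(1+A_jq_j)$, and $1+A_jq_j=\det W/\det W_{(j)}$ is positive. Its reciprocal is $1-A_jG_{jj}$, which is bounded. So $1+A_jq_j\ge c$ on $\mathcal G$, and consequently $1+A_j\bar q\ge c/2$ for large $K$. Also $\bar q$ is bounded above and away from zero. A second-order Taylor expansion now yields
\begin{equation}\label{eq:Gjj}
\E[G_{jj}1_{\mathcal G}]=\frac1{d_j^{-1}-\omega}+O(1/m),\qquad \omega=z-1/\bar q<\min_jd_j^{-1}.
\end{equation}
The identity $\sum A_jG_{jj}=r$ turns \eqref{eq:Gjj} into $\zeta(\omega)=z+O(1/m)$.

To identify the root, repeat the argument with $z+\epsilon$ in place of $z$. This increases $\bar q$, up to an exponentially small error. We obtain a bounded $\omega_+\ge\omega+\epsilon-o(1)$ with $\zeta(\omega_+)=z+\epsilon+O(1/m)$. By concavity, $\zeta'(\omega)\ge c$. Together with \eqref{eq:zeta}, this gives $\zeta'\ge c$ between $0$ and $\omega$, and hence $\omega=o(m^{-1/2})$.

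On $\mathcal G$, the sum $\sum f_jG_{jj}$ equals a smooth trace, so its fluctuations are $O_P(1)$. The claim follows from \eqref{eq:Gjj}.
\end{proof}

\section{Proof of Lemma \ref{le:shift}}\label{app:shift}
Divide the row of $Z$ that has SINR $\lambda_i$ by $\sqrt{1+a\lambda_i}$. This changes neither $T$ nor $U$. Let $Y'$ be the first $r-k$ rows of $Y$, and $Y''$ the last $k$ rows after this normalization.

In the second-order model, the rows of $Y''$ are independent of one another and of $Y'$. Their covariances are $I+h_i(B-aI)$, where $h_i=h(\lambda_i)\le1/a$. Hence, for any $F$ that depends only on $Y'$ and has norm $O_P(1)$,
\begin{equation}\label{eq:quad}
m^{-1}Y''FY''^\dag=\diag\Big(m^{-1}\Tr\big[F\big(I+h_i(B-aI)\big)\big]\Big)+o_P(1).
\end{equation}
In the first-order model, the last $k$ rows of the randomized $X$ can be written as
\[
\diag(\sqrt{\lambda_i})\,(\Gamma\Gamma^\dag/K_P)^{-1/2}\,\Gamma,
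\]
with $\Gamma\in\C^{k\times K_P}$ standard Gaussian. Since $\Gamma\Gamma^\dag/K_P\to I$, the matrix $Y''$ differs from its second-order counterpart by $o_P(\sqrt m)$ in norm. So \eqref{eq:quad} holds in both models.

Let $P'$ and $G'$ be the matrices $P$ and $G$ built from $Y'$, and put $P^\perp=I-P'$. The Schur complements of the leading $(N-k)\times(N-k)$ blocks of $S$ and $C(1)$ are
\[
Y''P^\perp Y''^\dag\qquad\text{and}\qquad Y''(A-AG'A)Y''^\dag .
\]
By Lemma~\ref{le:edge}, $G'$ differs from the noise-only matrix $G$ by a matrix of rank at most $k$ and norm $O_P(1)$. So Lemma~\ref{le:res} holds for $G'$. Moreover,
\[
A_j-A_j^2d_j=z(1-zd_j)=z\big[\rho-(1-\rho)h(\lambda_0)(\beta_j-a)\big].
\]
Using \eqref{eq:quad}, \eqref{eq:var}, and \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:piv}
\frac{Y''P^\perp Y''^\dag}{m}\to(1-\rho)I,\qquad
\frac{Y''(A-AG'A)Y''^\dag}{m}\to z\rho\,\diag\big(1-\sqrt{\kappa_0\kappa_i}\big)
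\end{equation}
in probability. For the noise-only data, the same limits hold with $\kappa_i=0$. The leading blocks do not involve the signal. Dividing determinants proves \eqref{eq:shiftT} at $\gamma_K=1$, including the cases $\kappa_0\kappa_1\ge1$.

Next consider $\gamma$ near one. With probability tending to one, $\|Z\|=O(\sqrt K)$. Also $S/K$, the leading block of $C(1)/K$, and the whole noise-only matrix $C(1)/K$ are bounded below by $cI$. This follows from Lemma~\ref{le:edge} and \eqref{eq:piv}, because a matrix of bounded norm is bounded below when its leading block and the corresponding Schur complement are. By \eqref{eq:C}, the first two derivatives of $S(\gamma)/K$ and $C(\gamma)/K$ in $\log\gamma$ then have bounded norm in a fixed neighborhood of $\gamma=1$. Hence the limits \eqref{eq:piv} also hold for the Schur complements at $\gamma_K$. In addition, the second derivative of $T^0$ is $O(K)$ there, which gives \eqref{eq:taylor}.

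Finally,
\[
\Tr(BP)=\Tr(BP')+\Tr\big[(Y''P^\perp Y''^\dag)^{-1}Y''P^\perp BP^\perp Y''^\dag\big].
\]
By \eqref{eq:quad} and \eqref{eq:free}, the last term equals $\sum_i[a+h_i(1-\rho)v]+o_P(1)$. Since $h_i(1-\rho)v\to\sqrt{\kappa_iv_1}$, \eqref{eq:shiftU} follows. \hfill$\square$

\section{Proof of Lemma \ref{le:lr}}\label{app:lr}
Let $y^\dag$ be the last row of $Y$. Under the alternative, the likelihood ratio of $Y$ is $(\det D)^{-1}\exp(\|y\|^2-y^\dag D^{-1}y)$.

The spectrum of $M$ depends only on $P$, so in this proof we may take $\Omega$ to be an orthonormal basis determined by $P$. Write $y=\Omega^\dag\xi$. Under $\cH_0$ and given $P$, the vector $\xi\in\C^r$ is isotropic, and $\|\xi\|^2$ has the gamma law of shape $m$. Therefore
\begin{equation}\label{eq:L}
L=\frac{(r-1)!}{(m-1)!\,\pi^r\det D}\int_{\C^r}\|\xi\|^{2(m-r)}e^{-\xi^\dag M\xi}\,d\xi .
\end{equation}
Under the alternative, the posterior density of $\xi$ given $P$ is proportional to the integrand.

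Put $\ell=m-r$ and $\Psi(t)=(t/\ell)^\ell e^{\ell-t}\le1$. When $M\succ zI$, \eqref{eq:L} becomes
\begin{equation}\label{eq:L2}
L=\frac{(r-1)!}{(m-1)!}\Big(\frac{\ell}{ez}\Big)^{\ell}\,
\frac{\E_\xi\Psi(z\|\xi\|^2)}{\det D\,\det(M-zI)},\qquad \xi\sim\CN\big(0,(M-zI)^{-1}\big).
\end{equation}

The following three facts hold under $\cH_0$, by Lemmas~\ref{le:edge} and~\ref{le:res} and by asymptotic freeness:
\begin{itemize}
\item $M-zI\succeq cI$ with probability tending to one;
\item $z\Tr(M-zI)^{-1}=\ell+o_P(\sqrt m)$;
\item $z^2\Tr(M-zI)^{-2}/\ell$ converges in probability to a constant $c_1$ that is the same for all regular $B$.
\end{itemize}
They also hold under the alternative. The first follows from \eqref{eq:piv} with $\kappa_1=\kappa_0<1$. The other two then follow by interlacing, since only one row has changed.

By the central limit theorem, $(z\|\xi\|^2-\ell)/\sqrt\ell$ is asymptotically normal with mean zero and variance $c_1$. Also $\Psi(\ell+t\sqrt\ell)\to e^{-t^2/2}$ locally uniformly. Thus $\E_\xi\Psi\to(1+c_1)^{-1/2}$ in probability. Comparing \eqref{eq:L2} with \eqref{eq:Tcan}, we get
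\[
\log L=T(1)-b_K+o_P(1)
\]
under both hypotheses, with $b_K$ independent of $B$.

We record one further consequence. With probability tending to one, the posterior density of $\xi$ is at most a constant times the Gaussian density in \eqref{eq:L2}. So, under the alternative,
\begin{equation}\label{eq:post}
\big\|\E[yy^\dag\mid P]\big\|=O_P(1).
\end{equation}

It remains to find the limit law. On the event of Lemma~\ref{le:edge}, both
\[
-\log\det(M-zI)=\log\det(YY^\dag/m)-\log\det(YAY^\dag/m)
\]
and $\Tr(BP)$ coincide with smooth traces. Hence, for some constants $t_K$, the pair $(\log L-t_K,U_Y)$ is tight under $\cH_0$, with centered Gaussian limit points. By Lemma~\ref{le:shift}, whose proof is conditional on $B$, the alternative shifts this pair by $(s,c_0)$.

For every $t$, the event $\log L>t$ has probability at most $e^{-t}$ under $\cH_0$, and $\log L<-t$ has probability at most $e^{-t}$ under the alternative. So $t_K$ is bounded. Pass to a subsequence along which $(\log L,U_Y)$ converges in law under $\cH_0$. For continuous compactly supported $f$, the identity
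\[
\E_1f(\log L,U_Y)=\E_0[Lf(\log L,U_Y)]
\]
passes to the limit. Thus tilting the Gaussian limit by the exponential of its first coordinate gives a probability law, namely its shift by $(s,c_0)$. This forces the first coordinate to have variance $s$ and mean $-s/2$, and the covariance to be $c_0$. The variance of $U_Y$ tends to $v_1$ by \eqref{eq:var}.

This limit is the same for all subsequences and all regular $B$. Unconditionally, $(\log L,U_Y)$ is therefore asymptotically independent of $\Tr B$. The variable $\Tr B-am$ is asymptotically normal. Indeed, if $n/K\to0$ its variance vanishes, and otherwise it coincides with high probability with a centered smooth trace in $Z_1$. Equation \eqref{eq:U} and the identity $v_1+(1-\rho)^2a(1-a)nm/K^2=v_0$ complete the proof. \hfill$\square$

\section{Proof of Lemma \ref{le:sym}}\label{app:sym}
Define
\[
m'=\frac{rm(1+a\lambda_0)}{r+a\lambda_0m},\qquad
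\sigma_i^2=\frac{m'(m-m')}{am\,(m'-i)^2},\quad i=1,\dots,r .
\]
Both $m'-r$ and $m-m'$ are positive and of order $K$. So $\sigma_i^2=O(1/K)$ and
\[
\sum_i\sigma_i^2=\frac{r(m-m')}{am(m'-r)}+o(1)=\lambda_0+o(1).
\]
Given $Z_1$, we have $Y=Y_0+u\tilde x^\dag$ with $\tilde x\sim\CN(0,B)$. Put $\tau=\|\tilde x\|^2$, $\hat x=\tilde x/\sqrt\tau$, $w=\Omega\hat x$, and $\delta=\tau/(am)-1$. By regularity, $\E\delta^2=O(1/m)$.

\subsubsection*{Step 1: the law of $w$ is within bounded divergence of an isotropic law}
Condition on $\tilde x$, with $|\delta|\le1/2$. The rows of $Y$ are then independent, with covariances $I+\tau\sigma_i^2\hat x\hat x^\dag$. Let $\nu_i=1-\sum_{l\le i}|w_l|^2$. This is the squared length of the component of $\hat x$ orthogonal to the first $i$ rows.

Project row $i$ orthogonally to the preceding rows. Given those rows, $w_i$ has uniform phase and $|w_i|^2=\nu_{i-1}t_i/(1+t_i)$, where $t_i$ has density
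\[
\frac{p_i}{k_i}\Big(1+\frac t{k_i}\Big)^{-p_i-1},\qquad p_i=m-i,\quad k_i=1+\tau\sigma_i^2\nu_{i-1}.
\]
The isotropic law on the unit ball of $\C^r$ with density proportional to $(1-\|w\|^2)^{m'-r-1}$ has the same description, with $k_i$ replaced by $1$ and $p_i$ by $p_i'=m'-i$.

Put $\varrho_i=k_ip_i'/p_i$, which stays in a compact subset of $(0,\infty)$. We have $\E\log(1+t_i/k_i)=1/p_i$ and $\E\log(1+t_i)\le\E t_i=k_i/(p_i-1)$. The conditional Kullback--Leibler divergence at step $i$ is therefore at most
\[
\varrho_i-1-\log\varrho_i+O(1/m)=O\big((\varrho_i-1)^2+1/m\big).
\]
The variances $\sigma_i^2$ were chosen so that $\varrho_i=1$ when $\delta=0$ and $\nu_{i-1}=1-i/m'$. With $\Delta_i=\nu_i-(1-i/m')$, it follows that
\[
\varrho_i-1=O(|\Delta_{i-1}|+|\delta|+1/m).
\]
Given the preceding rows, $|w_i|^2$ has second moment $O(m^{-2})$ and mean
\[
\frac{\nu_{i-1}\varrho_i}{p_i'}+O(m^{-2})=\frac1{m'}+O\Big(\frac{|\Delta_{i-1}|+|\delta|+1/m}{m}\Big).
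\]
Hence $\E\Delta_i^2\le(1+c/m)\E\Delta_{i-1}^2+c(\delta^2/m+m^{-2})$. Since $\Delta_0=0$, this gives $\E\Delta_i^2=O(\delta^2+1/m)$. By the chain rule, the divergence of the law of $w$ from the isotropic law is $O(1+m\delta^2)$.

\subsubsection*{Step 2: two posterior samples are nearly orthogonal}
Let $\tilde x$ and $\tilde x'$ be conditionally independent draws from the posterior given $P$. We claim that
\begin{equation}\label{eq:overlap}
o=\frac{|\tilde x^\dag P\tilde x'|^2}{\|P\tilde x\|^2\,\|P\tilde x'\|^2}\to0\quad\text{in probability}.
\end{equation}
Each of $(\tilde x,P)$ and $(\tilde x',P)$ has the law of the true pair. The vector $y=Y^\dag u/\|u\|$ equals $\|u\|\tilde x$ plus standard noise, and lies in the range of $P$. So $\|P\tilde x\|^2\ge|y^\dag\tilde x|^2/\|y\|^2\ge cm$ with probability tending to one.

Let $\Sigma=\E[\tilde x\tilde x^\dag\mid P,u]$. By Jensen's inequality,
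\[
\E|\tilde x^\dag P\tilde x'|^2\le\E\|\Sigma\|_F^2\le\E[\|\Sigma\|\Tr\Sigma].
\]
Given $u$, we are in the setting of Appendix~\ref{app:lr} with design SINR $\|u\|^2$; let $D$ refer to that value. Given also $y$, the vector $\tilde x$ is independent of $P$ and has law $\CN(\|u\|BD^{-1}y,BD^{-1})$. Thus \eqref{eq:post} gives $\|\Sigma\|=O_P(1)$. Since $\|\Sigma\|\le\Tr\Sigma$ and $\Tr\Sigma/m$ has bounded moments, $\E[\|\Sigma\|\Tr\Sigma]=o(m^2)$. This proves \eqref{eq:overlap}.

\subsubsection*{Step 3: a correlation inequality}
Let $\psi,\psi'$ be real, mean-zero, phase-invariant functions on the unit sphere of $\C^r$, bounded by $\Lambda$. For unit vectors $e,e'$ with $|e^\dag e'|^2=o$,
\begin{equation}\label{eq:zonal}
\big|\E\,\psi(\Theta e)\psi'(\Theta e')\big|\le\Lambda^2\Big(o+\frac1{r-1}\Big).
\end{equation}
To see this, expand both functions in spherical harmonics of bidegree $(j,j)$, $j\ge1$. By Schur orthogonality, the expectation is $\sum_jR_j\langle\psi_j,\psi_j'\rangle$, where $R_j$ is the normalized zonal function. Koornwinder's formula \cite{Ko} states that
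\[
R_j=\E\Big[\big(\sqrt o+\mathrm i\sqrt{1-o}\,\vartheta\big)\big(\sqrt o+\mathrm i\sqrt{1-o}\,\bar\vartheta\big)\Big]^j,
\]
where $\vartheta$ is a coordinate of a uniform unit vector in $\C^{r-1}$. The bracket has modulus at most $o+(1-o)|\vartheta|^2\le1$. Hence $|R_j|\le o+1/(r-1)$, and \eqref{eq:zonal} follows.

\subsubsection*{Step 4: conclusion}
Given $\tilde x$, the law of $\Omega$ is invariant under right multiplication by unitary matrices that fix $\hat x$. Its density relative to the uniform law is therefore of the form $f_\tau(\Omega\hat x)$. The function $f_\tau$ is phase invariant. Let $\bar f_\tau$ be its average over rotations of $\C^r$, and put $q=f_\tau(\Omega\hat x)/\bar f_\tau(\Omega\hat x)$.

Write $\bar\E$ for expectation in the model where $\Omega$ is replaced by $\Theta\Omega$. In that model, $\Omega$ is a uniformly random basis of its span given $(P,\tilde x)$. So $\bar\E[q\mid P,\tilde x]=1$, and the posterior of $\tilde x$ depends only on $P$. Twice the total variation distance in the lemma, given $Z_1$, equals
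\[
\bar\E\,\big|\bar\E[q\mid\Omega]-1\big| .
\]

Among isotropic laws, the rotation average minimizes the divergence from a given law. Step 1 thus gives $\bar\E[q\log q\;1_{|\delta|\le1/2}]=O(1)$. For $\Lambda>1$ put
\[
q_\Lambda=\min(q,\Lambda)1_{|\delta|\le1/2},\qquad q^\circ=q_\Lambda-\bar\E[q_\Lambda\mid P,\tilde x].
\]
Then
\[
\bar\E|q-1-q^\circ|\le2\,\bar\E(q-q_\Lambda)\le c/\log\Lambda+o(1).
\]
Write the square of $\bar\E[q^\circ\mid\Omega]$ as an average over two posterior samples, and condition on $(P,\tilde x,\tilde x')$. By \eqref{eq:zonal} and \eqref{eq:overlap},
\[
\bar\E\big(\bar\E[q^\circ\mid\Omega]\big)^2\le\Lambda^2\Big(\E\,o+\frac1{r-1}\Big)\to0 .
\]
Let $K\to\infty$ and then $\Lambda\to\infty$. The conditional distance tends to zero for every regular $B$, and averaging over $Z_1$ proves the lemma. \hfill$\square$

\section{Proof of Theorem \ref{th:glrt}}\label{app:glrt}
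Since $K_S>n$, exactly $K_S-n$ of the $\beta_j$ vanish, almost surely. Let $Y_S$ collect the corresponding columns of $Y$; they carry no signal. They span the null space of the secondary part of $Z_1$, so $(H^\dag S_S^{-1}H)^{-1}=Y_SY_S^\dag$. Therefore $\Xi=(Y_SY_S^\dag)^{-1}YY^\dag$.

\emph{Part 1.} Under $\cH_0$, $1/\det\Xi$ is a product of independent beta variables with parameters $(K_S-n-i+1,K_P)$, $i=1,\dots,r$ \cite{KF}. By Lyapunov's theorem, $\log\det\Xi$ is asymptotically normal, with variance
\[
\lim\sum_{i=1}^r\Big(\frac1{K_S-n-i}-\frac1{m-i}\Big)=\varsigma^2 .
\]
A rank-one signal leaves $Y_S$ unchanged. By the first limit in \eqref{eq:piv}, it multiplies $\det(YY^\dag)$ by $1+a\lambda+o_P(1)$. This gives the stated limit.

\emph{Part 2.} We may assume $\kappa_{\rm FO}(\lambda)<1$. Take $\lambda_0>\lambda$ with $\kappa_{\rm FO}(\lambda_0)<1$, and let $X=ux^\dag$ with $\|u\|^2=\lambda_0$ and $x\sim\CN(0,I_{K_P})$. As in Section~\ref{sec:conv}, it suffices to bound the average power.

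Given $Z_1$ and $x$, the law of the eigenvalues of $\Xi$ depends only on the noncentrality $\lambda_0\|\tilde x\|^2=\lambda_0b\|x\|^2$, where $b=\|\tilde x\|^2/\|x\|^2$. Because $VV^\dag$ is a uniform projector, $b$ is independent of $x$ and tends to $m/K$ in probability. Given $b$, the eigenvalues thus have the same law as in a second-order problem with rank-one SINR $b\lambda_0$ and with dimensions $(N,r,K_P,K_S)$ replaced by $(r,r,K_P,K_S-n)$. The null laws also agree.

In that problem, \eqref{eq:kappa} at SINR $\lambda_0m/K$ equals
\[
h(\lambda_0)^2\,\frac{K_P(K_S-n)(K-N)}{K^2r}=\kappa_{\rm FO}(\lambda_0),
\]
and the eigenvalues are functions of $P$. Apply Lemma~\ref{le:lr} and the Neyman--Pearson lemma to it, and let $\lambda_0\downarrow\lambda$. \hfill$\square$

\end{document}
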